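# HOW MANY SINUSOIDS EXCITE A STRUCTURED NONLINEAR SYSTEM?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider known stable rational linear systems interconnected with unknown continuous static nonlinearities, which have at most $d$ inputs each and $p$ inputs in total. Suppose that the structure passes the linear identifiability test of Hsu, Vincent and Poolla, and that the nonlinearities are driven by a filtered sum of sinusoids. We show that almost any $2d$ sinusoids determine all the nonlinearities, on the sets visited, up to polynomials of bounded degree. This holds for any number of nonlinearities and any filter orders. If $r_0$ sinusoids are needed when the unknown blocks are linear gains, then almost any $\max\{2d,\min\{r_0+d,p\}\}$ sinusoids determine the nonlinearities up to constants. The numbers $2d$ and $p$ cannot be lowered in general. For Gaussian white noise and a correctly specified Sobolev class of high enough order, the kernel estimate then converges, locally in $L^2$ and up to constants, at the rate of direct $d$-variate regression.

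**Keywords:** nonlinear system identification, persistence of excitation, multisine, functional equations, convergence

## 1. INTRODUCTION

The choice of excitation is a basic step in system identification. For linear models it is settled by counting: each sinusoid supplies two real equations per output (Ljung, 1999). When the unknowns are arbitrary continuous functions, there are no parameters to count. This paper asks how many sinusoids are then required.

We work in the framework of (Hsu *et al.*, 2006), where known linear time-invariant systems and unknown static maps are gathered into a Linear Fractional Transformation (LFT). Those authors reduce identifiability to a test on linear gains, but give no such reduction for persistence of excitation. Their Theorem 5 treats an FIR filter with $t+1$ taps and asks that windows of the signal fill an open subset of $\mathbf R^{p(2t+1)}$. The windows of a sum of $r$ sinusoids lie in a smooth image of an $r$-torus, so this takes at least $p(2t+1)$ tones.

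Sinusoids have long been used to measure Volterra kernels (Boyd *et al.*, 1983) and the single nonlinearity of a Hammerstein system (Bai, 2003). For several nonlinearities, the excitation results that we know concern finitely many basis functions. Input design for LFT structures is studied in (Vincent *et al.*, 2010). Parallel Wiener–Hammerstein systems, with unknown linear blocks, are identified in (Schoukens *et al.*, 2015), where excitation is an assumed rank condition. Random inputs are shown to excite finitely many analytic features in (Musavi *et al.*, 2026). The nonparametric results of (Vizuete and Hendrickx, 2024) concern identifiability when all inputs are available.

We show that the count for linear gains is nearly the whole answer, provided that the linear blocks are known, stable and rational, the identifiability test holds, and the inputs of the nonlinearities are multisines. For example, if each nonlinearity has one input, then two generic tones determine all of them up to polynomials, and one tone more than the linear count determines them up to constants. Our results allow IIR filters, and allow blocks to share inputs or to receive delayed copies of one signal.

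The proof borrows Abel's method of eliminating unknown functions by differentiation, familiar from web geometry (Pereira and Pirio, 2015) and ridge functions (Pinkus, 2015). It also uses a standard argument with characteristic varieties (Hotta *et al.*, 2008). The new points are that the identifiability test makes this elimination succeed, and that on the torus traced by a multisine all the resulting solutions are polynomials.

### NOTATION

| | |
|---|---|
| $q$ | forward shift |
| $N=(N_1,\dots,N_m)$ | single-output static nonlinearities |
| $z_i,\ p_i$ | input of $N_i$ and its dimension |
| $p,\ d$ | $\sum_i p_i$ and $\max_i p_i$ |
| $\mu^L(e)$ | $\frac1L\sum_{k=1}^L e_k^*e_k$ |
| $\mathbf T^r$ | torus of points $x$ with $x_j=e^{\mathrm i\theta_j}$ |
| $x^n,\ \partial_j$ | $x_1^{n_1}\cdots x_r^{n_r}$ and $\partial/\partial\theta_j$ |
| $\Vert\cdot\Vert$ | norm of $L^2(\mathbf T^r)$, with normalized measure |
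| $\mathcal H^s$ | $L^2$ Sobolev space of order $s$ |
| $C$ | constant, in estimates independent of $N$ and $L$ |

## 2. PROBLEM FORMULATION

The LFT model structure is
$$y=\mathcal L_{yu}u+\mathcal L_{ye}e+\mathcal L_{yw}w,\qquad z=\mathcal L_{zu}u+\mathcal L_{ze}e+\mathcal L_{zw}w,\qquad w_i=N_i(z_i),$$
with $\mathcal L_{ye}$ invertible. Let $G=\mathcal L_{zu}$ have block rows $G_i$, and let $H=\mathcal L_{ye}^{-1}\mathcal L_{yw}$ have columns $H_i$. If two candidate nonlinearities differ by $N$, their reconstructions of $e$ differ by $HN(z)$.

An *$r$-tone multisine* is a signal
$$v_k=\sum_{j=1}^r\big(a_j^+\zeta_j^k+a_j^-\zeta_j^{-k}\big),\qquad |\zeta_j|=1,$$
where $a_j^+=a_j$ is a complex vector of the dimension of $u$ and $a_j^-=\bar a_j$. "Almost every" refers to Lebesgue measure on the frequencies and amplitudes. For a rational matrix $\Gamma$, put
$$Z_\Gamma(x)=\sum_{j=1}^r\big(\Gamma(\zeta_j)a_j^+x_j+\Gamma(\zeta_j^{-1})a_j^-x_j^{-1}\big),\qquad Z_i=Z_{G_i}.$$
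In steady state, $z_i=G_iv$ takes the value $Z_i(\zeta_1^k,\dots,\zeta_r^k)$ at time $k$. Let $\Omega_i$ be the closure of the set of these values. Throughout, $N_i$ is continuous on $\Omega_i$.

**Definition 1.** $N$ is *invisible* if $\mu^L(HN(z))\to0$. The signal $z$ is *persistently exciting* if every $\Omega_i$ has nonempty interior and every invisible $N$ is constant.

Constants in the kernel of $H(1)$ are invisible for every signal. In (Hsu *et al.*, 2006) they are removed by requiring $N$ to vanish somewhere.

Suppose that $\zeta^n\ne1$ for all $n\in\mathbf Z^r\setminus\{0\}$. Define the unitary operator $(\sigma F)(x)=F(\zeta_1x_1,\dots,\zeta_rx_r)$ and the residual
$$\mathcal RN=\sum_iH_i(\sigma)(N_i\circ Z_i).$$
For stable $H$, Weyl's equidistribution theorem gives
$$\Omega_i=Z_i(\mathbf T^r),\qquad \lim_{L\to\infty}\mu^L(HN(z))=\|\mathcal RN\|^2 .$$
Write $[x^n]$ for a Fourier coefficient. Then $N$ is invisible if and only if
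$$\sum_iH_i(\zeta^n)\,[x^n](N_i\circ Z_i)=0\quad\text{for all }n\in\mathbf Z^r. \tag{1}$$

## 3. ASSUMPTIONS

The following assumptions hold throughout.

**A.1** $G$ and $H$ are known, stable and real rational.

**A.2** If constant row vectors $X_i\in\mathbf R^{1\times p_i}$ satisfy $\sum_iH_iX_iG_i=0$, then every $X_i$ is zero.

**A.3** $z$ is the steady-state response $Gv$ to an $r$-tone multisine.

A.2 is the test in Theorem 3 of (Hsu *et al.*, 2006). It extends to complex $X_i$ by taking real and imaginary parts. If $\mathcal L_{ze}=\mathcal L_{zw}=0$, then $v$ in A.3 is the applied input. In general, the co-measurability condition of that paper places $z$ in the range of $G$. We follow its authors in imposing excitation conditions on $z$, and do not study how to produce a given $z$ under feedback.

For an index $\beta=(i,t)$ with $t\in\mathbf Z$, let
$$V_\beta=\{q^tXG_i:X\in\mathbf C^{1\times p_i}\},\qquad Z_\beta=Z_{q^tG_i},\qquad f_\beta=N_i\circ Z_\beta=\sigma^t(N_i\circ Z_i).$$
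By A.2, $\dim V_\beta=p_i$.

**Definition 2.** A multisine with $r\ge2d$ tones is *nondegenerate* if the following hold.

1. $\zeta^n\neq1$ for all $n\in\mathbf Z^r\setminus\{0\}$.
2. Let the $k$ rows of $\Gamma$ be a basis of a space $W=V_\alpha+V_\beta$, where $\alpha=\beta$ is allowed. For any $k$ distinct tones $j$, and any choice of one sign for each, the vectors $\Gamma(\zeta_j^{\pm1})a_j^\pm$ are linearly independent.

Almost every multisine with $r\ge2d$ is nondegenerate. Indeed, the vectors $\Gamma(\zeta)a$ span $\mathbf C^k$ as $\zeta$ and $a$ vary. Each of the countably many determinants in condition 2 is therefore a nonzero real-analytic function of the parameters.

## 4. A CLASS OF ANNIHILATING OPERATORS

We derive differential equations for each nonlinearity separately. The first step is to remove from the residual all other terms whose arguments contain a given signal $g$.

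**Lemma 1.** For each $\alpha=(i,0)$ there is a finite family $\mathcal S_i$ of finite index sets, depending only on $G$ and $H$, with the following properties.

(a) For each nonzero $g\in V_\alpha$, some $S\in\mathcal S_i$ satisfies $g\notin V_\beta$ for all $\beta\in S$.

(b) For each $S\in\mathcal S_i$ there are constants $\lambda_\beta$ such that, for all $N$,
$$\Big\|f_\alpha+\sum_{\beta\in S}\lambda_\beta f_\beta\Big\|\le C\|\mathcal RN\| .$$

*Proof.* Choose a scalar polynomial $D$, without zeros on the unit circle, such that every $DH_l=\sum_tb_{l,t}q^t$ is polynomial. Then
$$\sigma^\tau D(\sigma)\mathcal RN=\sum_{l,t}b_{l,t-\tau}f_{l,t},\qquad\tau\in\mathbf Z. \tag{2}$$
Fix $0\ne g\in V_\alpha$ and let $A=\{\beta:g\in V_\beta\}$. This set is finite, because the shifts of $g$ are linearly independent.

We claim that the columns of (2) indexed by $A$ are independent. Suppose that $\sum_Ac_{l,t}b_{l,t-\tau}=0$ for all $\tau$. Multiply by $q^{-\tau}$, sum over $\tau$, and multiply on the right by $g/D$. This gives
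$$\sum_lH_l\Big(\sum_tc_{l,t}q^{-t}g\Big)=0 .$$
For $(l,t)\in A$ we have $q^{-t}g\in V_{l,0}$, so each inner sum has the form $X_lG_l$. By A.2 each inner sum vanishes, and hence every $c_{l,t}$ is zero.

Some finite combination of the scalar equations (2) therefore has coefficient 1 on $f_\alpha$ and coefficient 0 on the other $f_\beta$ with $\beta\in A$. Let $S$ consist of the remaining indices that occur in it. This set satisfies (b), and it satisfies (a) on an open cone containing $g$. Finitely many such cones cover the unit sphere of $V_\alpha$. ∎

For the rest of this section and in Section 5, the multisine is nondegenerate. Fix $\alpha=(i,0)$.

For $W$ and $\Gamma$ as in Definition 2, let $\Delta_W=\det(\partial_jZ_\Gamma)_{j\le k}$. Expanding by columns gives
$$\Delta_W=\sum_{\epsilon\in\{-1,1\}^k}c_\epsilon\, x_1^{\epsilon_1}\cdots x_k^{\epsilon_k},\qquad\text{with every }c_\epsilon\ne0. \tag{3}$$
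Let $W$ run over $V_\alpha$, $V_\beta$ and $V_\alpha+V_\beta$, for the indices $\beta$ that occur in $\mathcal S_i$. Define
$$\delta=\prod_Wx_1^{-\dim W}\Delta_W,\qquad U_i=\{x\in\mathbf T^r:\delta(x)\neq0\},\qquad O_i=Z_i(U_i).$$
The set $U_i$ is open and dense, and $Z_i$ is a submersion on it. Thus $O_i$ is open in $\mathbf R^{p_i}$ and dense in $\Omega_i$.

Let $\mathcal A$ be the $\mathbf C$-algebra generated by the functions $x_j^{-1}$, $x_j/x_l$ and $1/\delta$. It is Noetherian, is closed under each $\partial_j$, and contains the entries of $x_1^{-1}\nabla_\theta Z_g$. Let $\mathcal D$ be the ring of differential operators in the $\partial_j$ with coefficients in $\mathcal A$.

Let $\beta$ be $\alpha$ or an index in $\mathcal S_i$. For each $j>\dim V_\beta$, Cramer's rule gives a vector field
$$Y=\partial_j-\sum_{l\le\dim V_\beta}c_l\partial_l\in\mathcal D\qquad\text{with }YZ_\beta=0 .$$
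We call these the *$\beta$-fields*. They span $\ker dZ_\beta$ wherever $\delta\ne0$. They annihilate $f_\beta$ as a distribution on $U_i$, as one sees by approximating $N$ uniformly by polynomials.

**Lemma 2.** There are finitely many operators $M_l\in\mathcal D$, including the $\alpha$-fields, and an integer $\kappa\ge1$, with the following properties.

(a) For every $N$, we have $M_lf_\alpha=M_lE_l$ on $U_i$, where $\|E_l\|\le C\|\mathcal RN\|$.

(b) For every multi-index $\nu$ with $|\nu|=\kappa$,
$$\partial^\nu=\sum_lQ_{\nu l}M_l+Q_\nu, \tag{4}$$
where $Q_{\nu l},Q_\nu\in\mathcal D$, $\operatorname{ord}Q_{\nu l}\le\kappa-\operatorname{ord}M_l$ and $\operatorname{ord}Q_\nu<\kappa$.

*Proof.* Let $Y\in\mathcal D$ be a vector field and let $P\in\mathcal D$. Put $P_0=P$ and $P_{n+1}=[Y,P_n]$. By induction, $Y^nP\equiv P_n$ modulo $\mathcal DY$. All the $P_n$ lie in the Noetherian $\mathcal A$-module of operators of order at most $\operatorname{ord}P$. Hence $P_n=\sum_{l<n}c_lP_l$ for some $n$ and some $c_l\in\mathcal A$, and
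$$\Big(Y^n-\sum_{l<n}c_lY^l\Big)P\in\mathcal DY .$$

Take $S\in\mathcal S_i$ and choose a $\beta$-field $Y_\beta$ for each $\beta\in S$. Starting from $P=1$, apply this construction with each $Y_\beta$ in turn. The result lies in $\bigcap_{\beta\in S}\mathcal DY_\beta$, and its principal symbol is a product of powers of the symbols of the $Y_\beta$. Let the $M_l$ be these operators, for all $S$ and all choices, together with the $\alpha$-fields. Then (a) follows from Lemma 1(b), with $E_l=0$ for the $\alpha$-fields.

For (b), let $\chi:\mathcal A\to\mathbf C$ be an algebra homomorphism and put $J(g)=\chi(x_1^{-1}\nabla_\theta Z_g)\in\mathbf C^r$. Since $\chi(\delta)\ne0$, the map $J$ is injective on every $W$ in the definition of $\delta$. After $\chi$ is applied, the common zero set of the symbols of the $\beta$-fields is $J(V_\beta)$.

Suppose that the symbols of all the $M_l$ vanish at $(\chi,\xi)$ with $\xi\ne0$. Then $\xi=J(g)$ for some nonzero $g\in V_\alpha$. Choose $S$ by Lemma 1(a). For $\beta\in S$, injectivity on $V_\alpha+V_\beta$ gives $\xi\notin J(V_\beta)$, so some $\beta$-field has nonzero symbol at $(\chi,\xi)$. The operator built from these fields has nonzero symbol there, which is a contradiction.

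By the Nullstellensatz, the homogeneous ideal of $\mathcal A[\xi]$ generated by the symbols contains all monomials $\xi^\nu$ of some degree $\kappa$. Express these monomials with homogeneous coefficients and replace $\xi$ by $\partial$. This gives (4). ∎

## 5. IDENTIFIABILITY UP TO POLYNOMIALS

We solve the equations of Lemma 2 by continuing their solutions from the real torus to infinity.

**Lemma 3.** Let $B\subset U_i$ be a ball. The solutions $f\in L^2(B)$ of the equations $M_lf=0$ form a finite-dimensional space. Each has the form $P\circ Z_i$ with $P$ a polynomial.

*Proof.* *Continuation.* By (4), the vector $\mathbf f=(\partial^\nu f)_{|\nu|<\kappa}$ satisfies
$$\partial_j\mathbf f=A_j\mathbf f,\qquad j=1,\dots,r, \tag{5}$$
where the $A_j$ are matrices over $\mathcal A$. Each use of (5) raises the local Sobolev regularity of $\mathbf f$ by one, so $\mathbf f$ is smooth. Along a segment, (5) is a linear ordinary differential equation. Thus $\mathbf f$ is determined by its value at one point, which proves finite dimensionality.

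Solving along complex segments shows that $\mathbf f$ is analytic. It also extends any germ of a solution to any convex coordinate domain in
$$\mathcal U=\{x\in(\mathbf C\setminus\{0\})^r:\delta(x)\neq0\}$$
that contains its base point. Hence $f$ continues along every path in the connected set $\mathcal U$. The equations $M_lf=0$ persist by the identity theorem. Since they include the $\alpha$-fields, $f$ is locally a function of $Z_i$.

*Growth.* Write $Z_i(x)=\Lambda x+\bar\Lambda x^{-1}$, where $x^{-1}$ is the vector of reciprocals. Any $p_i$ columns of $\Lambda$ are independent and $r>p_i$. So there is $\psi^0\in\ker\Lambda$ with no zero entry. Consider the convex set
$$\mathcal C=\{R\psi:\ R>R_0,\ |\psi-\psi^0|<2\varepsilon\}.$$
For small $\varepsilon$ and large $R_0$, (3) shows that $\delta$ is bounded away from zero on $\mathcal C$. Every element of $\mathcal A$ is then bounded there.

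Continue $\mathbf f$ along some path into $\mathcal C$, and then to all of $\mathcal C$. By (5),
$$R\frac{d}{dR}\mathbf f(R\psi)=-\mathrm i\sum_jA_j\,\mathbf f(R\psi).$$
Gronwall's inequality gives $|f(R\psi)|\le C_1R^{C_1}$ for some $C_1$, all $R\ge2R_0$ and all $|\psi-\psi^0|\le\varepsilon$.

*Liouville's theorem.* Since $\Lambda$ is onto, the implicit function theorem gives a holomorphic map $\psi(\epsilon,c)$, defined for $|\epsilon|,|c|<\rho$, with
$$\Lambda\psi+\epsilon\bar\Lambda\psi^{-1}=c,\qquad|\psi-\psi^0|<\varepsilon .$$
For large $R$ and $|c|<\rho R$, put $\pi_R(c)=R\,\psi(R^{-2},c/R)\in\mathcal C$. Then $Z_i(\pi_R(c))=c$. The curve $R\mapsto\pi_R(c)$ stays in one fiber of $Z_i$, so $P(c)=f(\pi_R(c))$ does not depend on $R$.

It follows that $P$ is entire and that $|P(c)|\le C_1R^{C_1}$ for $|c|<\rho R$ and all large $R$. Thus $P$ is a polynomial. The identity $f=P\circ Z_i$ holds near $\pi_R(0)$, and it continues back along the path to $B$. ∎

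The set $U_i$ may be disconnected. The next lemma rules out different polynomials on different components. We use standard facts about semialgebraic sets (Bochnak *et al.*, 1998).

**Lemma 4.** $O_i$ is connected, and $\Omega_i\setminus O_i$ has measure zero. In particular, if $p_i=1$, then $O_i$ is the interior of the interval $\Omega_i$.

*Proof.* The set $\Omega_i\setminus O_i$ is the boundary of an open semialgebraic set. It therefore lies in the zero set of a nonzero polynomial $Q$. We claim that each $\Delta_W$ is coprime to $Q\circ Z_i$ in the ring of Laurent polynomials.

Fix $j$. For a nonzero Laurent polynomial $F$, let $F^\sharp$ be its part of highest total degree in the variables other than $x_j$. Let $\operatorname{wd}F$ be the largest exponent of $x_j$ in $F$ minus the smallest. The map $F\mapsto F^\sharp$ is multiplicative, $\operatorname{wd}$ is additive on products, and $\operatorname{wd}F^\sharp\le\operatorname{wd}F$. By (3), equality holds for $\Delta_W$. It therefore holds for every divisor of $\Delta_W$.

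The columns $\Lambda_l$ with $l\ne j$ span $\mathbf C^{p_i}$. Hence $(Q\circ Z_i)^\sharp$ is the leading form of $Q$ evaluated at $\sum_{l\ne j}\Lambda_lx_l$, which does not involve $x_j$. A common divisor $F$ thus has $\operatorname{wd}F=\operatorname{wd}F^\sharp=0$. This holds for every $j$, so $F$ is a monomial. The claim follows.

The common complex zeros of $\delta$ and $Q\circ Z_i$ consequently have dimension at most $r-2$. They meet the totally real torus $\mathbf T^r$ in a closed semialgebraic set $E$ of real dimension at most $r-2$, so $\mathbf T^r\setminus E$ is connected. This complement contains $U_i$. At each of its points, either $\delta\ne0$ or $Q\circ Z_i\ne0$, and in both cases $Z_i$ takes a value in $O_i$. Thus $O_i=Z_i(\mathbf T^r\setminus E)$ is connected. ∎

Let $h\ge1$ bound the sizes of all the sets $S$ in Lemma 1, and put $\ell_0=d(h-1)$. This number depends only on $G$ and $H$.

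**Theorem 1.** Let A.1–A.3 hold, and let the multisine be nondegenerate with $r\geq2d$ tones. Then each $\Omega_i$ has nonempty interior. If $N$ is invisible, then each $N_i$ agrees on $\Omega_i$ with a polynomial of degree at most $\ell_0$.

*Proof.* The set $\Omega_i$ contains the open set $O_i$. If $\mathcal RN=0$, Lemmas 2(a) and 3 show that $N_i$ is a polynomial near each point of $O_i$. By Lemma 4 and continuity, it is a single polynomial on $\Omega_i$.

Suppose that $N\neq0$. Let $\ell$ be the largest degree that occurs, let $P_l$ be the part of $N_l$ of degree $\ell$, and choose $i$ with $P_i\ne0$. Write $Z_\beta(x)=\Lambda_\beta x+\bar\Lambda_\beta x^{-1}$. For $S\in\mathcal S_i$, Lemma 1(b) is now an identity of Laurent polynomials. Its part of total degree $\ell$ is
$$P_i(\Lambda_\alpha x)+\sum_{\beta=(l,t)\in S}\lambda_\beta P_l(\Lambda_\beta x)=0 .$$
Differentiate along one vector $\psi_\beta\in\ker\Lambda_\beta$ for each $\beta\in S$. We find that $P_i$ is annihilated by the constant-coefficient operator with symbol $\prod_{\beta\in S}(\xi\Lambda_\alpha\psi_\beta)$, where $\xi\in\mathbf C^{1\times p_i}$.

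These forms have no common zero $\xi\ne0$. Indeed, choose $S$ by Lemma 1(a) for $g=\xi G_i$. By nondegeneracy, $\xi\Lambda_\alpha$ lies outside the row space of $\Lambda_\beta$ for each $\beta\in S$, so every factor can be made nonzero.

Forms of degree at most $h$ in $p_i$ variables, with no nontrivial common zero, generate all forms of degree greater than $p_i(h-1)$ (Macaulay, 1916). Hence $\ell\le\ell_0$. ∎

For a nondegenerate multisine, persistence of excitation is thus decided by a finite computation:

1. Parameterize each $N_i$ as a polynomial of degree at most $\ell_0$.
2. Form the linear equations (1) for $\sum_j|n_j|\le\ell_0$.
3. The signal is persistently exciting if and only if all solutions are constant.

## 6. PERSISTENCE OF EXCITATION

We now count the tones needed to remove the polynomials. Linear gains $N_i(z_i)=X_iz_i$ are invisible whenever
$$\sum_iH_i(\zeta_j^{\pm1})X_iG_i(\zeta_j^{\pm1})a_j^\pm=0\qquad\text{for all }j\text{ and both signs}. \tag{6}$$
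Let $r_0$ be the least number of tones for which (6) has only the zero solution for some choice of the parameters. The solution space is closed under conjugation, so real and complex $X_i$ give the same $r_0$. By A.2, each new tone can be chosen to shrink a nonzero solution space, so $r_0\le p$.

**Theorem 2.** Let A.1–A.3 hold. If $r<r_0$, no $r$-tone multisine makes $z$ persistently exciting. If
$$r\ge\max\{2d,\ \min\{r_0+d,\ p\}\}, \tag{7}$$
then almost every $r$-tone multisine does.

In the proof, $d$ tones sweep the operating point while the others probe the local gain. This resembles the use of several setpoints in (Schoukens *et al.*, 2015).

*Proof.* If $r<r_0$, some nonzero linear $N$ is invisible. It is nonconstant if all the $\Omega_i$ have interior. This proves the first statement.

Assume (7). Let $n\in\mathbf Z^r$ be nonnegative and supported on the first $d$ coordinates, and put $\eta=\zeta^n$. Consider the equations
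$$\sum_iH_i(\eta\zeta_j^{\pm1})X_iG_i(\zeta_j^{\pm1})a_j^\pm=0, \tag{8}$$
taken with both signs for $j>d$ and with the plus sign for $j\le d$. We claim that, for almost every multisine, (8) has only the zero complex solution for every such $n$. The minors of (8) are real-analytic in the parameters. It therefore suffices to find one good choice of parameters for each $n$.

If $r\ge r_0+d$, take $\zeta_1=\dots=\zeta_d=1$, so that $\eta=1$. Choose the next $r_0$ tones as in the definition of $r_0$.

If $r\ge p$, pick $i$ with $p_i=d$. The map $X\mapsto\sum_lH_l(\eta q)X_lG_l(q)$ is injective for $\eta=1$ and depends rationally on $\eta$. So it is injective for all but finitely many $\eta$. For almost every choice of the first $d$ tones:

- this map is injective;
- the vectors $G_i(\zeta_j)a_j$, $j\le d$, are independent;
- $H_i(\eta\zeta_j)\ne0$ for $j\le d$.

The equations with $j\le d$ then have rank at least $d$. Since $\eta$ is now fixed, each further tone can be chosen to shrink the solution space until it is zero. At most $p-d$ further tones are needed. This proves the claim.

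Take a nondegenerate multisine for which the claim holds, and let $N$ be invisible. By Theorem 1, $N$ is polynomial. Suppose that its largest degree is $\ell\ge1$, and let $P_i$ be the part of $N_i$ of degree $\ell$. For $n$ as above with $\sum_jn_j=\ell-1$, define
$$X_i=[x^n]\ \nabla P_i\Big(\sum_{j\le d}G_i(\zeta_j)a_jx_j\Big).$$
A monomial whose exponents have absolute values summing to $\ell$ can arise only from $P_i$, and only without cancellation between any $x_j$ and $x_j^{-1}$. Therefore
$$[x^nx_j^{\pm1}](N_i\circ Z_i)=X_iG_i(\zeta_j^{\pm1})a_j^\pm\quad(j>d),\qquad [x^nx_j](N_i\circ Z_i)=\frac{X_iG_i(\zeta_j)a_j}{n_j+1}\quad(j\le d).$$
By (1), the $X_i$ solve (8), so they vanish.

This holds for every such $n$. Hence $\nabla P_i$ vanishes on the span of the vectors $G_i(\zeta_j)a_j$, $j\le d$, which is $\mathbf C^{p_i}$. Every $P_i$ is then zero, a contradiction. ∎

In particular, if every nonlinearity has one input, the least number of tones is $r_0$ or $r_0+1$, and it is at most $\max\{2,m\}$.

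The sets $\Omega_i$ can be made to cover prescribed bounded domains. Take $d$ generic tones, repeat each once, and give any other tones zero amplitude. At a generic point where the repeated tones have opposite phases, every $Z_i$ vanishes and is a submersion. Hence $Z_i(\mathbf T^r)$ contains a fixed ball about the origin for all nearby parameters. Scaling the amplitudes gives an open set of parameters with the required coverage, and Theorem 2 applies to almost all of them.

### 6.1 Examples Showing Sharpness

**Example 1.** Let $u$ and $y$ be scalar and let every $H_i=1$. Let the rows of $G$ be $q^{1-p}(q+q^{-1})^k$ for $0\le k<p$, divided among the blocks in any way. Then A.2 holds. If $r<p$, the filter
$$q^{1-p}\prod_{j=1}^r(q+q^{-1}-\zeta_j-\zeta_j^{-1})$$
is a real combination of these rows and annihilates $v$. Thus $\sum_iX_iz_i=0$ for some $X\ne0$, and $r_0=p$. So the term $p$ in (7) cannot be lowered.

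Now take $m=2$, $p_1=p_2=d$ and $r<2d$. If both $\Omega_i$ have interior, then $X_1$ and $X_2$ are both nonzero. For every continuous $\phi$, the pair
$$N_1(z_1)=\phi(X_1z_1),\qquad N_2(z_2)=-\phi(-X_2z_2)$$
is invisible. So the conclusion of Theorem 1 fails for every multisine with fewer than $2d$ tones.

**Example 2.** Let $G_1=2+q^{-2}$, $H_1=1$, $G_2=1$ and $H_2=(2+q^{-1})^2$. At $\zeta=\mathrm i$, the products $H_iG_i$ equal $1$ and $3-4\mathrm i$, so $r_0=1$. However, $H_2(\zeta^2)=G_1(\zeta)^2$ for all $\zeta$. For any single tone, the second harmonics of $N=(z_1^2+c,\,-z_2^2)$ therefore cancel, and a suitable $c$ cancels the mean. Here $r_0+1$ tones are necessary.

## 7. CONVERGENCE PROPERTIES

The multipliers $H(\zeta^n)$ in (1) may be arbitrarily small, and they have a kernel when there are more nonlinearities than outputs. The problem is nevertheless well conditioned on compact subsets of the $O_i$.

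**Theorem 3.** Let A.1–A.3 hold, let the multisine be nondegenerate, and let $z$ be persistently exciting. For compact sets $K_i\subset O_i$ there is $C$ such that, for all continuous $N$,
$$\sum_i\min_{c\in\mathbf R}\|N_i-c\|_{L^2(K_i)}\le C\,\|\mathcal RN\| .$$

*Proof.* We begin as in the classical proof of Korn's inequality. Let $B$ be a ball with closure in $U_i$. The inequality of (Nečas, 1966) states that
$$\|f\|_{L^2(B)}\le C\sum_{|\nu|\le\kappa}\|\partial^\nu f\|_{\mathcal H^{-\kappa}(B)} .$$
Together with (4), it gives
$$\|f\|_{L^2(B)}\le C\sum_l\|M_lf\|_{\mathcal H^{-\operatorname{ord}M_l}(B)}+C\|f\|_{\mathcal H^{-1}(B)} .$$
The embedding $L^2(B)\subset\mathcal H^{-1}(B)$ is compact. Hence the operator $(M_l)_l$ has closed range, and the sum on the right bounds the distance from $f$ to its kernel, up to a constant.

Apply this to $f_\alpha$, using Lemmas 2(a) and 3 and the fact that $Z_i$ is a submersion. We find that each point of $O_i$ has a neighborhood on which $N_i$ is within $C\|\mathcal RN\|$, in $L^2$, of a polynomial. The neighborhood and a bound on the degree are independent of $N$.

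Choose a closed ball $B_0\subset\mathbf T^r$ whose rotation by $(\zeta_1^t,\dots,\zeta_r^t)$ lies in $U_i$ whenever $b_{i,t}\ne0$ in (2). By Lemma 4, we may enlarge $K_i$ to a connected compact subset of $O_i$ that contains the corresponding sets $Z_{i,t}(B_0)$.

Cover $K_i$ by finitely many of the neighborhoods above. Polynomials belonging to overlapping neighborhoods differ by at most $C\|\mathcal RN\|$, since all norms on polynomials of bounded degree are equivalent. By connectedness, there is a single tuple $P$ of real polynomials of bounded degree with
$$\|N_i-P_i\|_{L^2(K_i)}\le C\|\mathcal RN\| .$$
The maps $Z_{i,t}$ are submersions near $B_0$, so (2) with $\tau=0$ gives
$$\|D(\sigma)\mathcal RP\|_{L^2(B_0)}\le C\|\mathcal RN\| .$$
The left side is a seminorm on a finite-dimensional space of tuples $P$. If it vanishes, then $D(\sigma)\mathcal RP=0$ everywhere by analyticity. Since $D(\sigma)$ is invertible, $P$ is then invisible and hence constant. This seminorm therefore dominates a positive multiple of the distance from $P$ to the constants. The theorem follows. ∎

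Now take the kernel estimator of (Hsu *et al.*, 2006, eqs. (1) and (2)) with Sobolev kernels. The data are
$$\tilde y=\mathcal L_{ye}^{-1}(y-\mathcal L_{yu}u)=HN^{true}(z)+e,$$
and the estimate $\hat N^{[L]}$ minimizes $\mu^L(\tilde y-HN(z))$ subject to $\lambda\sum_i\|N_i\|^2_{\mathcal H^s(\mathbf R^{p_i})}\le1$.

**Theorem 4.** Let A.1–A.3 and (7) hold, and let $s>(r+d)/2$. Suppose that $N^{true}$ satisfies the constraint and that the entries of $e$ are i.i.d. zero-mean Gaussian. Then, for almost every multisine and all compact $K_i\subset O_i$,
$$\min_{c\in\mathbf R}\|\hat N_i^{[L]}-N_i^{true}-c\|_{L^2(K_i)}=O_P\big(L^{-s/(2s+d)}\big).$$

This is the optimal rate for one directly observed function of $d$ variables (Stone, 1982).

*Proof.* Put $\tilde N=\hat N^{[L]}-N^{true}$ and $F=\mathcal R\tilde N$. On bounded domains, the constraint set has sup-norm metric entropy $O(\epsilon^{-d/s})$ (Birman and Solomjak, 1967). By stability of $H$, so does the set of fitted sequences.

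Fixed-design least squares with Gaussian noise, over a class of entropy $O(\epsilon^{-a})$ with $a<2$, has root mean square error $O_P(L^{-1/(2+a)})$ (van de Geer, 2000, Theorem 9.1). The initial transient contributes $O(L^{-1/2})$. Hence
$$\Big(\frac1L\sum_{k=1}^L|F(\zeta_1^k,\dots,\zeta_r^k)|^2\Big)^{1/2}=O_P\big(L^{-s/(2s+d)}\big). \tag{9}$$

Choose a noninteger $\gamma$ with $r/2<\gamma<s-d/2$, and choose $\vartheta\in(r,2\gamma)$. By Sobolev embedding, $F$ is bounded in the Hölder space of order $\gamma$, uniformly in the data. Jackson's theorem gives a trigonometric polynomial $F_T$, of degree $T=\lceil L^{1/(2\gamma)}\rceil$ in each variable, with $\sup|F-F_T|\le CL^{-1/2}$.

By the Borel–Cantelli lemma, almost every $\zeta$ satisfies $|\zeta^n-1|\ge c|n|^{-\vartheta}$ for some $c>0$ and all $n\neq0$. The frequencies of the sampled $F_T$ are then separated by a constant multiple of $T^{-\vartheta}$. The inequality of (Montgomery and Vaughan, 1974) for separated frequencies gives
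$$\sum_{k=1}^L|F_T(\zeta_1^k,\dots,\zeta_r^k)|^2\ge(L-CT^\vartheta)\|F_T\|^2 .$$
Since $T^\vartheta=o(L)$, (9) implies $\|F\|=O_P(L^{-s/(2s+d)})$. Theorems 2 and 3 complete the proof. ∎

## 8. CONCLUSION

For identifiable LFT structures with known stable rational blocks and a multisine signal $z$, we have shown that $2d$ generic tones leave only polynomials invisible. For such signals, persistence of excitation is a finite rank condition. Above that threshold, arbitrary continuous nonlinearities need at most $d$ more tones than linear gains, and under the hypotheses of Theorem 4 the kernel estimate attains the usual regression rate. We have not determined whether the extra tones are ever needed when $r_0\ge2d$. The case of a multisine applied at $u$, with feedback distorting $z$, also remains open.
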